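\documentclass[12pt]{amsart}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[paper=a4paper,margin=2.8cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\re}{Re}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\begin{document}

\title[Maximum Entropy of a Sum over up to Six Letters]
{On the Maximum Entropy of a Sum of Independent Random Variables over Alphabets of up to Six Letters}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Let $S_n$ be a sum of $n$ independent random variables with values in $\{0,1,\ldots,r\}$. Kova\v{c}evi\'c conjectured that the Shannon entropy of $S_n$ is largest when $n-1$ summands are uniform on $\{0,r\}$ and only the last one uses the interior letters. He proved this for $n=2$ and for $r=2$, while the case $r=1$ is the Shepp--Olkin theorem. We prove the conjecture for $r=3,4,5$ and every $n$, and show that for these alphabets and $n\ge3$ the maximizer is unique up to the order of the summands. For all $n,r\ge3$ we also prove that the conjectured maximizer is strictly optimal within an explicit neighborhood.
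\end{abstract}

\maketitle

\section{Introduction}

How large the entropy of a sum of independent bounded random variables can be is a basic question in probability and information theory. Over the alphabet $\{0,1,\ldots,r\}$, the answer is the sum capacity of the noiseless adder channel with $n$ users. For $r=1$ it is given by the theorem of Shepp and Olkin \cite{SO} and Mateev \cite{Mat}: fair coins are optimal. That theorem has since been extended to ultra-log-concave distributions \cite{Yu} and strengthened to a concavity statement \cite{HJ}. For symmetric summands on an interval, the corresponding problem for differential entropy was solved by Ordentlich \cite{Ord}; see also \cite{Yu2}.

For general $r$, Kova\v{c}evi\'c \cite{K1} gave a lower bound on the maximum, showed that it is tight for $n=2$ and for $(n,r)=(3,2)$, and conjectured that it is always tight. He recently settled the case $r=2$ for all $n$ \cite{K2}. Both papers show that the sum is ultra-log-concave on each residue class modulo $r$ and then apply \cite{Yu}. This property fails already for $n=r=3$ \cite[Example 1]{K2}.

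In this paper we prove the conjecture for $r=3,4,5$ and every $n$. We keep the decomposition into residue classes from \cite{K1}, but we let a gain of entropy in one class be paid for by a loss in another. For $r\ge6$ our argument gives local optimality only.

\subsection*{Notation, definitions, and auxiliary facts}

Entropy $H$ and relative entropy $D(\cdot\|\cdot)$ are measured in nats. We write $B_d$ for a $\operatorname{Binomial}(d,1/2)$ variable and put $H_d=H(B_d)$. Further, $e_l$ is the $l$th elementary symmetric polynomial, $\osc f=\max f-\min f$, and $x_+=\max\{x,0\}$. If $X$ takes values in a finite set and $\Psi$ is a real function on that set, then Gibbs' inequality gives
\begin{equation}\label{gibbs}
H(X)\le \E\Psi(X)+\ln\sum_x e^{-\Psi(x)} .
\end{equation}

We need two estimates of a standard kind for $H_d$ (compare \cite{ALY}). The increment $H_k-H_{k-1}$ is the mutual information between $B_k$ and one of its summands. It is therefore non-increasing in $k$, and
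\begin{equation}\label{ratio}
1\le e^{H_n-H_{n-1}}\le e^{H_3-H_2}<1.243\qquad(n\ge3).
\end{equation}
With $\zeta=2B_k/k-1$, the same interpretation gives
\[
H_k-H_{k-1}=\sum_{j\ge1}\frac{\E\zeta^{2j}}{2j(2j-1)}
\le\frac{\E\zeta^2}{2}+\frac{\E\zeta^4}{12}+\frac{\E\zeta^6}{30}+\Big(\ln2-\frac{37}{60}\Big)\E\zeta^8 .
\]
Here $\E\zeta^2=1/k$, $\E\zeta^4=(3k-2)/k^3$, $\E\zeta^6=(15k^2-30k+16)/k^5$ and $\E\zeta^8\le105/k^4$. Hence $H_k-H_{k-1}\le\frac12\ln\frac{k}{k-1}+\frac1{6k^3}+\frac7{k^4}$ for $k\ge6$. Sum over $k>d$, bound the sum of the convex error terms by an integral, and recall that $H_k-\frac12\ln\frac{\pi ek}{2}\to0$. The result is
\begin{equation}\label{Hd}
\frac12\ln\frac{\pi e d}{2}-H_d\le\frac1{12(d+\frac12)^2}+\frac7{3(d+\frac12)^3}\qquad(d\ge5).
\end{equation}

The next lemma bounds the entropy of a mixture of Bernoulli sums. It combines comparison with a binomial law, as in \cite{Har,Yu}, with an integral formula for $\ln k!$, as in \cite{Kne}. For $d,l\ge2$ put
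\[
\gamma_{d,l}=\int_0^1\frac{u^{l-1}\,du}{(1+u)^{d+1}\artanh u},\qquad \gamma_d=\gamma_{d,2}.
\]

\begin{lemma}\label{lem:mix}
Let $d\ge2$ and let $\beta$ be a random vector in $[-1,1]^d$. Suppose that, given $\beta$, the variable $N$ is a sum of $d$ independent Bernoulli variables with parameters $(1+\beta_i)/2$. Then, for every real $c$,
\begin{equation}\label{mix}
H(N)-H_d\le\E\Big[\frac{\gamma_d}{2}\big((e_1(\beta)-c)^2-|\beta|^2\big)+\sum_{l=4,6,\ldots}\gamma_{d,l}\,e_l(\beta)\Big],
\end{equation}
where $|\beta|$ is the Euclidean norm. Moreover, for $2\le l\le d$,
\begin{equation}\label{gamma}
\gamma_d\le\frac{\ln 2}{2},\qquad 0.792\le\frac{\gamma_{d+1}}{\gamma_d}\le1,\qquad \gamma_{d+1,l}\le\gamma_{d,l}\le\gamma_d\Big/\binom{d-1}{l-2}.
\end{equation}
\end{lemma}

\begin{proof}
Let $\Phi(k)=-\ln P(B_d=k)$. Malmst\'en's formula reads
\[
\ln k!=\int_0^\infty\Big(k-\frac{1-e^{-kx}}{1-e^{-x}}\Big)\frac{e^{-x}}{x}\,dx .
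\]
With $u=\tanh(x/2)$ we have $\E[e^{-Nx}\mid\beta]=(1+u)^{-d}\prod_i(1-u\beta_i)$, and the same holds for $d-N$ with $-\beta$ in place of $\beta$. Subtracting the case $\beta=0$ and changing the variable to $u$, we get
\[
\E[\Phi(N)\mid\beta]=H_d+\sum_{l=2,4,\ldots}\gamma_{d,l}\,e_l(\beta).
\]
In particular, $\beta=(1,\ldots,1)$ gives $\gamma_2=\frac12\ln2$ and $\gamma_3=\frac14\ln3$. The sequence $\gamma_d$ is decreasing and, by Cauchy--Schwarz, log-convex. This proves the first two claims in \eqref{gamma}, and $\gamma_{d+1,l}\le\gamma_{d,l}$ is clear. The function $u/\artanh u$, extended by zero to $u\ge1$, is non-increasing and at most $1$. Thus $\gamma_d\le1/d$, and Chebyshev's association inequality gives
\[
\frac{\gamma_{d,l}}{\gamma_d}\le d\int_0^\infty\frac{u^{l-2}\,du}{(1+u)^{d+1}}=\binom{d-1}{l-2}^{-1}.
\]
Finally, apply \eqref{gibbs} with $\Psi(k)=\Phi(k)-c\gamma_d(2k-d)$. Then $\ln\sum e^{-\Psi}=d\ln\cosh(c\gamma_d)\le\gamma_dc^2/2$, and \eqref{mix} follows from $2e_2=e_1^2-|\beta|^2$.
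\end{proof}

\section{The results}

Throughout, $X_1,\ldots,X_n$ are independent with values in $\{0,1,\ldots,r\}$, and $S_n$ is their sum. Put
\[
Z=e^{H_n}+(r-1)e^{H_{n-1}},\qquad w_0=e^{H_n}/Z .
\]
The lower bound of \cite[Theorem 2.1]{K1} equals $\ln Z$. It is the entropy of $S_n$ for the choice
\begin{equation}\label{opt}
\begin{gathered}
P(X_j=0)=P(X_j=r)=\tfrac12\quad(j<n),\\
P(X_n=0)=P(X_n=r)=\frac{w_0}2,\qquad P(X_n=k)=\frac{1-w_0}{r-1}\quad(0<k<r).
\end{gathered}
\end{equation}
Our main result is that this choice is optimal for every alphabet of at most six letters.

\begin{theorem}\label{thm:main}
For $1\le r\le5$ and every $n\ge1$,
\begin{equation}\label{main}
\max_{P_{X_1},\ldots,P_{X_n}}H(S_n)=\ln\big(e^{H(B_n)}+(r-1)e^{H(B_{n-1})}\big).
\end{equation}
If $r\in\{3,4,5\}$ and $n\ge3$, then \eqref{opt} is the only maximizer, up to the order of the summands.
\end{theorem}

Equality \eqref{main} is already known in the following cases, which we take from the literature:
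\begin{itemize}
\item $n\le2$ and all $r$. The case $n=1$ is trivial, and $n=2$ is \cite[Theorem 2.1]{K1}.
\item $r\le2$ and all $n$. See \cite{Mat,SO} for $r=1$ and \cite[Theorem 7]{K2} for $r=2$.
\end{itemize}
The remaining cases are proved in two parts. A variance inequality shows that, if $H(S_n)\ge\ln Z$, then all summands but one are nearly supported on $\{0,r\}$. The following theorem, which needs no upper bound on $r$, treats such summands.

\begin{theorem}\label{thm:local}
Let $n\ge3$ and $r\ge3$. Put $\alpha_j=P(0<X_j<r)$, $\alpha=\sum_{j<n}\alpha_j$ and $\tau_j=P(X_j=r)-P(X_j=0)$. Suppose that
\begin{equation}\label{hyp}
\alpha\le\min\Big\{0.14,\frac{0.7}{r}\Big\},\qquad \sum_{j<n}\tau_j^2\le0.3,\qquad \max_k P(S_n\equiv k \bmod r)\le0.53 .
\end{equation}
Then $H(S_n)\le\ln Z$, with equality only for \eqref{opt}. In particular, \eqref{opt} is a strict local maximizer.
\end{theorem}

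The last assertion follows from the first because $w_0<0.39$ by \eqref{ratio}, so that \eqref{hyp} holds in a neighborhood of \eqref{opt}.

In the proofs we write $m=n-1$, $Y_i=X_i/r$ and $S=S_n/r$. Let $N$ and $\theta$ be the integer and fractional parts of $S$, and let $f$ be the distribution of $\theta$ on $\{0,\frac1r,\ldots,\frac{r-1}r\}$. Given $\theta$, the variable $N$ takes values in $\{0,\ldots,d(\theta)\}$, where $d(0)=n$ and $d(\theta)=m$ for $\theta\ne0$. With $f^*(\theta)=e^{H_{d(\theta)}}/Z$ and $D=D(f\|f^*)$, the chain rule gives
\begin{equation}\label{chain}
H(S)-\ln Z=\sum_x f(x)\big(H(N\mid\theta=x)-H_{d(x)}\big)-D .
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:local}]
Let $\xi_i$ be the fractional part of $Y_i$, let $\rho$ be the distribution of $\xi_n$, and let $I=\{j<n:\xi_j\ne0\}$. Put $t_i=\E[2Y_i-1\mid\xi_i=0]$, or $t_i=0$ if this is undefined, so that $\tau_j=(1-\alpha_j)t_j$. The index $j$ always runs over $1,\ldots,m$. Write $T=(\sum_j\tau_j^2)^{1/2}$ and $\nu=(\sum_j\alpha_j^2)^{1/2}\le\alpha$.

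\emph{Step 1: the last summand.}
We have $f=(1-\alpha)\rho+\alpha\tilde\rho$, where $\tilde\rho$ is a mixture of cyclic shifts of $\rho$. Hence $\max\rho\le0.53/0.86<0.62$. Also $|f-\rho|\le\alpha\osc\rho$, so $\osc\rho\le\osc f/(1-2\alpha)$ and $\min\rho\ge\min f-\frac7{36}\osc f$. Pinsker's inequality gives $|f-f^*|\le\sqrt{D/2}$. Together with \eqref{ratio}, this yields
\begin{equation}\label{rho}
\rho_*:=\min\rho\ge\frac{0.952}{r+0.243}-\sqrt D .
\end{equation}
By independence,
\begin{equation}\label{cond}
\rho_*\le P(\theta=0\mid\xi_1,\ldots,\xi_m)\le0.62 .
\end{equation}

\emph{Step 2: reduction to Bernoulli sums.}
Let $J$ be the number of non-zero terms among $\xi_1,\ldots,\xi_n$, and let $k=J-\one_{\theta\ne0}$. Then $d(\theta)=n-J+k$ and
\[
N=\Big\lfloor\sum_i\xi_i\Big\rfloor+\sum_{i:\,\xi_i=0}Y_i .
\]
The first term lies in $[0,k]$, and in $[1,k-1]$ if $\theta=0$ and $J\ge1$. So, given all the $\xi_i$, the variable $N$ is a sum of $d(\theta)$ independent Bernoulli variables. Its vector $\beta$ consists of the $t_i$ with $\xi_i=0$, together with $k$ entries $\pm1$ whose sum is
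\[
\sigma_0=2\Big\lfloor\sum_i\xi_i\Big\rfloor-k=\sum_i s(\xi_i)-s(\theta).
\]
Here $s(0)=0$ and $s(x)=2x-1$ for $0<x<1$.

Apply Lemma \ref{lem:mix} conditionally on $\theta$, with $c=\sum_j\tau_j+t_n\one_{\theta=0}$. Then $e_1(\beta)-c=\sigma-V$, where
\[
\sigma=\sigma_0+t_n(\one_{\xi_n=0}-\one_{\theta=0}),\qquad V=\sum_jt_j(\one_{j\in I}-\alpha_j).
\]
Put
\[
W=\sigma^2-k-t_n^2\one_{\xi_n=0},\qquad \omega=\frac{\gamma_{d(\theta)}}{\gamma_m},\qquad R=\frac2{\gamma_m}\sum_{l=4,6,\ldots}\gamma_{d(\theta),l}\,e_l(\beta).
\]
By \eqref{gamma}, $\omega=1$ if $\theta\ne0$, and $0.792\le\omega\le1$ if $\theta=0$. Also $2/\gamma_m\ge5.77$. Thus \eqref{chain} gives
\begin{equation}\label{four}
\begin{split}
\frac{2}{\gamma_m}\big(H(S)-\ln Z\big)\le{}&\E[\omega W]-2\E[\omega\sigma V]\\
&+\E\Big[\omega\Big(V^2-\sum_{j\notin I}t_j^2\Big)\Big]+\E R-5.77D .
\end{split}
\end{equation}

\emph{Step 3: the loss in the class $\theta=0$.}
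If $I=\emptyset$, then $\sigma=k=0$ and $W=-t_n^2\one_{\theta=0}$. If $\ell=|I|\ge1$, there are four cases:
\[
\begin{array}{l|c|c|c}
 & k & \text{bound on }|\sigma| & \text{bound on }W\\ \hline
\theta\ne0,\ \xi_n\ne0 & \ell & \ell & \ell(\ell-1)\\
\theta\ne0,\ \xi_n=0 & \ell-1 & \ell-1+|t_n| & \ell(\ell-1)\\
\theta=0,\ \xi_n\ne0 & \ell+1 & \ell-1+|t_n| & \ell(\ell-1)-2+t_n^2\\
\theta=0,\ \xi_n=0\ \ (\text{so }\ell\ge2) & \ell & \ell-2 & \ell(\ell-1)-4
\end{array}
\]
We have $\E[|I|(|I|-1)]=\alpha^2-\nu^2$, and $p=P(I\neq\emptyset)$ satisfies $\alpha-\frac12(\alpha^2-\nu^2)\le p\le\alpha$. Using \eqref{cond} and $\rho_*\le1/3$, we get
\begin{equation}\label{est1}
\begin{split}
\E[\omega W]&\le\alpha^2-\nu^2-0.792\rho_*\big((2-t_n^2)p+t_n^2(1-p)\big)\\
&\le\tfrac43(\alpha^2-\nu^2)-1.584\rho_*\alpha-\tfrac12\rho_*t_n^2 .
\end{split}
\end{equation}

\emph{Step 4: the terms involving $V$.}
Suppose that one $\xi_j$ is changed from $0$ to $x\ne0$, and mark the old values by primes. Then
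\[
\sigma-\sigma'=s(x)+s(\theta')-s(\theta)+t_n(\one_{\theta'=0}-\one_{\theta=0}).
\]
This equals $\pm1$ if $\theta$ and $\theta'$ are both non-zero, and $\pm t_n$ otherwise. Since $|\sigma'|\le|I\setminus\{j\}|$, it follows that $|\omega\sigma-\omega'\sigma'|\le1+0.208\,|I\setminus\{j\}|$. The last expression has mean less than $1.03$. By independence, $|\E[\omega\sigma(\one_{j\in I}-\alpha_j)]|\le1.03\,\alpha_j(1-\alpha_j)$, and so
\begin{equation}\label{est2}
-2\E[\omega\sigma V]\le2.06\sum_j\alpha_j|\tau_j|\le2.06\,\nu T .
\end{equation}
Next, $\E V^2=\sum_j\alpha_j(1-\alpha_j)t_j^2$, and $\E[\omega\mid\xi_1,\ldots,\xi_m]\ge0.871$ by \eqref{cond}. Therefore
\begin{equation}\label{est3}
\E\Big[\omega\Big(V^2-\sum_{j\notin I}t_j^2\Big)\Big]\le-\sum_j\frac{0.871-\alpha_j}{1-\alpha_j}\,\tau_j^2\le-0.85\,T^2 .
\end{equation}

\emph{Step 5: the terms of higher order.}
Put $L=T+\alpha/\sqrt3\le0.63$. We claim that
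\begin{equation}\label{est4}
\E R\le0.16L^2 .
\end{equation}
If $m=2$, then $R=0$, so let $m\ge3$. Set $y_j=1$ for $j\in I$ and $y_j=|t_j|$ otherwise. The $y_j$ are independent with means $\alpha_j+|\tau_j|$, and the average $\bar y$ of these means is at most $L/\sqrt m$. We have $e_l(\beta)\le e_l(y)+\one_{\theta=0}\,e_{l-1}(y)$, and Maclaurin's inequality gives $\E e_l(y)\le\binom ml\bar y^{\,l}$. By \eqref{gamma}, for $l\ge4$,
\[
\gamma_{n,l}\binom ml\le\gamma_{m,l}\binom ml\le\frac{m^2}{12}\gamma_m,\qquad \gamma_{n,l}\binom m{l-1}\le\frac{m-2}{3}\gamma_m .
\]
Using \eqref{cond} and $(m-2)/(3m^{3/2})\le0.091$, we obtain
\[
\E R\le\frac{2}{1-\bar y^2}\Big(\frac{m^2\bar y^4}{12}+0.62\,\frac{m-2}{3}\,\bar y^3\Big)
\le\frac{2L^2}{1-L^2/3}\Big(\frac{L^2}{12}+0.0565L\Big),
\]
which proves \eqref{est4}.

\emph{Step 6: conclusion.}
Maximizing first over $T$ and then over $\nu\in[0,\alpha]$, we find
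\begin{multline*}
\tfrac43(\alpha^2-\nu^2)+2.06\,\nu T-0.85\,T^2+0.16L^2\\
\le\tfrac43(\alpha^2-\nu^2)+\frac{(2.06\,\nu+0.185\,\alpha)^2}{2.76}+0.054\,\alpha^2\le1.89\,\alpha^2 .
\end{multline*}
Also $1.584\,\alpha\sqrt D-5.77D\le0.11\,\alpha^2$. Inserting \eqref{est1}--\eqref{est4} and \eqref{rho} into \eqref{four} therefore gives
\[
\frac{2}{\gamma_m}\big(H(S)-\ln Z\big)\le\alpha\Big(2\alpha-\frac{1.5}{r+0.25}\Big).
\]
By \eqref{hyp}, this is negative if $\alpha>0$. If $\alpha=0$, the same estimates give the upper bound $-0.69\,T^2-\frac12\rho_*t_n^2-5.77D$. It vanishes only if $T=0$, $\rho=f=f^*$ and $t_n=0$, that is, only for \eqref{opt}.
\end{proof}

We turn to the variance inequality. Put
\[
q_i=\E[Y_i(1-Y_i)],\qquad \delta_i=\E Y_i-\tfrac12,\qquad \varphi_i(k)=\E e^{2\pi\mathrm{i}kY_i},\qquad \varphi=\prod_{i=1}^n\varphi_i ,
\]
so that $\Var Y_i=\frac14-q_i-\delta_i^2$. We measure the distance of $f$ from the uniform distribution by the number $\chi\ge0$ defined by
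\[
\chi^2=\frac1r\sum_x\big(rf(x)-1\big)^2=\sum_{k=1}^{r-1}|\varphi(k)|^2 .
\]
Since $rf-1$ sums to zero, Cauchy--Schwarz gives $rf-1\le\sqrt{r-1}\,\chi$. The next lemma refines the usual Gaussian bound on entropy in terms of variance.

\begin{lemma}\label{lem:var}
Let $n\ge3$ and $r\in\{3,4,5\}$, and suppose that $H(S)\ge\ln Z$. Then, for every real function $g=g(\theta)$,
\begin{equation}\label{var}
\sum_{i=1}^n(q_i+\delta_i^2)+2\Cov(S,g)-\Var g+0.18\,\chi\le K_r:=\frac{r-1}{4r}+0.012 .
\end{equation}
\end{lemma}

\begin{proof}
Let $C=1.55$ for $n=3$, $C=2$ for $n=4$, and $C=(2n-1)/4$ for $n\ge5$. We first show that, for $d\in\{m,n\}$ and all real $v$,
\begin{equation}\label{theta}
\sum_{k=0}^de^{-(k-v)^2/C}\le\Theta_d:=\sum_{k=0}^de^{-(k-d/2)^2/C}+5\sqrt{\pi C}\,e^{-\pi^2C}.
\end{equation}
If $|v-d/2|>1/2$, moving $v$ by one unit towards $d/2$ increases the left-hand side. So let $v=d/2+w$ with $|w|\le1/2$. By Poisson summation, the sum over all $k\in\mathbb Z$ differs from $\sqrt{\pi C}$ by at most $2.5\sqrt{\pi C}e^{-\pi^2C}$. The omitted terms form pairs $e^{-(x-w)^2/C}+e^{-(x+w)^2/C}$ with $x\ge d/2+1$. Each pair is smallest at $w=0$, because $e^{-x^2/C}$ is convex for $x\ge n/2$. This proves \eqref{theta}.

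Let $\kappa=(rf-1)/\chi$, or $\kappa=0$ if $\chi=0$. Then $\E\kappa(\theta)=\chi$. Apply \eqref{gibbs} to $S$ with
\[
\Psi=\frac1C\Big(\big(S-g-\E(S-g)\big)^2-0.18\,\kappa(\theta)\Big).
\]
By \eqref{theta},
\[
C\ln Z\le\Var(S-g)-0.18\chi+C\ln\Sigma,\qquad \Sigma=\sum_x\Theta_{d(x)}\,e^{0.18\kappa(x)/C}.
\]
This is \eqref{var} with $0.012$ replaced by
\[
\eta=\frac m4+\frac1{4r}+C\ln\frac\Sigma Z .
\]
It remains to bound $\eta$. Under the uniform distribution, $\kappa$ has mean zero and variance at most one, and $\kappa\le\sqrt{r-1}$. As $(e^x-1-x)/x^2$ is increasing,
\[
\frac1r\sum_xe^{0.18\kappa(x)/C}\le\Lambda:=1+\frac{e^z-1-z}{r-1},\qquad z=\frac{0.18\sqrt{r-1}}{C}.
\]

For $n\le15$ we use $\Sigma\le r\Theta_m\Lambda+(\Theta_n-\Theta_m)_+e^z$, which bounds $\eta$ by an explicit number depending only on $n$ and $r$. Evaluating it for $r=3,4,5$ gives
\[
\begin{array}{c|cccc}
n&3&4&5&6,\ldots,15\\ \hline
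\text{bound on }\eta&0.0117&0.0096&0.0103&0.0095
\end{array}
\]
The largest value occurs for $n=3$, $r=5$, where $\Sigma<10.4737$ and $Z>14.8232$.

For $n\ge16$ put $M=2C=n-\frac12$. Now we use
\[
\Sigma\le r\sqrt{\pi C}\,(1+8e^{-\pi^2C})\Lambda,\qquad \Lambda\le1+0.51(0.18/C)^2,
\]
and $\ln Z\ge\ln r+\frac1rH_n+\frac{r-1}rH_m$. They give
\[
\eta\le\frac M2\max_{d\in\{m,n\}}\Big[\frac12\ln\frac{\pi ed}2-H_d+\frac12\Big(\frac dM-1-\ln\frac dM\Big)\Big]+\frac{0.034}{M}.
\]
Since $d/M=1\pm\frac1{2M}$ and $M\ge15.5$, it follows from \eqref{Hd} that
\[
\eta\le\frac1{24M}+\frac7{6M^2}+\frac{0.032}M+\frac{0.034}M<0.012 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $n\ge3$ and $r\in\{3,4,5\}$, and suppose that $H(S)\ge\ln Z$. By Theorem \ref{thm:local}, it suffices to show that \eqref{hyp} holds after the summands are reordered. On $\{0,\frac1r,\ldots,1\}$ we have the identities
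\begin{align}
x(1-x)&=c_1(1-\cos2\pi x)+c_2(1-\cos4\pi x),\label{id1}\\
(\tfrac12-x)\sin2\pi x&=c_1'(1-\cos2\pi x)+c_2'(1-\cos4\pi x),\label{id2}
\end{align}
with the following coefficients:
\[
\renewcommand{\arraystretch}{1.35}
\begin{array}{c|cccc|c}
r&c_1&c_2&c_1'&c_2'&K_r\\ \hline
3&\frac4{27}&0&\frac{\sqrt3}{18}&0&0.17866\ldots\\
4&\frac18&\frac1{32}&0&\frac18&0.1995\\
5&\frac2{25}\big(1+\frac1{\sqrt5}\big)&\frac2{25}\big(1-\frac1{\sqrt5}\big)&-\frac1{10}\cot\frac{2\pi}5&\frac1{10}\csc\frac\pi5&0.212
\end{array}
\]
Call a pair $\mu=(\mu_1,\mu_2)$ of non-negative numbers \emph{admissible} if
\[
\begin{cases}
\mu_1^2\le0.0648\text{ and }\mu_2=0,& r=3,\\
\mu_1^2+2\mu_2^2\le0.0648,& r=4,\\
\mu_1^2+\mu_2^2\le0.0648,& r=5.
\end{cases}
\]
For such a pair, Cauchy--Schwarz gives $\mu_1|\varphi(1)|+\mu_2|\varphi(2)|\le0.18\chi$. All pairs used below are admissible. We shall also use repeatedly that $|\prod_i z_i|\ge1-\sum_i(1-\re z_i)$ when all $|z_i|\le1$.

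\emph{Step 1: the means and the residue.}
By \eqref{id1},
\[
\sum_iq_i\ge c_1(1-|\varphi(1)|)+c_2(1-|\varphi(2)|)\ge c_1+c_2-0.105\chi .
\]
So \eqref{var} with $g=0$ bounds $\sum_i\delta_i^2+0.075\chi$ by $0.0306$, $0.0433$ and $0.052$ for $r=3,4,5$, respectively. Since $rf\le1+\sqrt{r-1}\,\chi$, in each case
\begin{equation}\label{apriori}
\sum_i\delta_i^2\le0.052,\qquad \max f\le0.53 .
\end{equation}

\emph{Step 2: one summand stands out.}
Let $v_i=1-\re\varphi_i(1)$ and $U=\sum_iv_i$, and order the summands so that $v_n$ is the largest. With $g=0$ and $\mu=(\frac14,c_2)$, inequality \eqref{var} gives $c_1U+\frac14|\varphi(1)|\le K_r-c_2$. It follows that
\begin{equation}\label{dom}
U+2|\varphi(1)|\le1.45 .
\end{equation}
This is immediate for $r=4,5$. For $r=3$ we have $U+\frac{27}{16}|\varphi(1)|\le1.206$, and $U\ge1-|\varphi(1)|$ forces $|\varphi(1)|\le0.3$, which suffices.

If $v_n\le\frac12$, then $|\varphi(1)|\ge\prod_i(1-v_i)\ge4^{-U}$. This contradicts \eqref{dom}, because $U+2\cdot4^{-U}>1.456$ for all $U$. Hence $v_n>\frac12$. Put
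\[
u_k=\sum_{j<n}\big(1-\re\varphi_j(k)\big),\qquad x_k=|\varphi_n(k)|\qquad(k=1,2),
\]
so that $|\varphi(k)|\ge x_k(1-u_k)_+$. If $u_1\ge\frac12$, then $u_1$ and $v_n$ both lie in $[\frac12,1)$, and $|\varphi(1)|\ge(1-v_n)(1-u_1)\ge\frac12(\frac32-U)$. This again contradicts \eqref{dom}. So $u_1<\frac12$, whence $v_n+2|\varphi(1)|\ge v_n+x_1\ge1$, and \eqref{dom} gives
\begin{equation}\label{u1}
u_1\le0.45 .
\end{equation}

\emph{Step 3: an inequality in two variables.}
For $j<n$ let $a_j=P(X_j\in\{1,r-1\})$ and $h_j=\alpha_j-a_j$. Let $a$, $h$ and $q$ be the sums of $a_j$, $h_j$ and $q_j$ over $j<n$. Then $\alpha=a+h$ and
\[
u_k=\Big(1-\cos\frac{2\pi k}r\Big)a+\Big(1-\cos\frac{4\pi k}r\Big)h,\qquad q=c_1u_1+c_2u_2 .
\]
Fix $b\in[0,0.2]$ with $b\alpha\le0.05$, and an admissible $\mu$ with $\mu_2\ge b^2/2$. Put $\psi=\prod_{j<n}\varphi_j(1)$, so that $|\psi|\ge1-u_1>0$, and choose
\[
g(\theta)=-b\sin(2\pi\theta-\arg\psi).
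\]
Then $\E g^2\le\frac12b^2(1+|\varphi(2)|)$ and
\[
\Cov(Y_n,g)=b|\psi|\,\E[(\tfrac12-Y_n)\sin2\pi Y_n]-\delta_n\E g .
\]
The function in \eqref{id2} is non-negative, so
\[
\delta_n^2+2\Cov(Y_n,g)+(\E g)^2\ge2b(1-u_1)\sum_{k=1}^2c_k'\big(1-\re\varphi_n(k)\big).
\]
For $j<n$ we have
\begin{align*}
|\Cov(Y_j,g)|&\le bx_1\big|\E[(Y_j-\tfrac12-\delta_j)(e^{2\pi\mathrm{i}Y_j}-1)]\big|\\
&\le bx_1\big(0.354\,a_j+0.191\,h_j+2\alpha_j|\delta_j|\big).
\end{align*}
Completing the squares in $|\delta_j|$ gives
\[
\sum_{j<n}\big(\delta_j^2+2\Cov(Y_j,g)\big)\ge-bx_1(0.708a+0.382h+4b\alpha^2)\ge-bx_1(a+0.6h).
\]
Insert these bounds into \eqref{var}, expand $q_n$ by \eqref{id1}, and use $1-\re\varphi_n(k)\ge1-x_k$. We obtain $q-b^2/2+\sum_k\big(F_k(1-x_k)+G_kx_k\big)\le K_r$, where
\begin{gather*}
F_k=c_k+2b(1-u_1)c_k'\ge0,\\
G_1=\mu_1(1-u_1)-b(a+0.6h),\qquad G_2=(\mu_2-b^2/2)(1-u_2)_+ .
\end{gather*}
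Since $0\le x_k\le1$, we conclude that
\begin{equation}\label{cert}
q-\frac{b^2}2+\min\{F_1,G_1\}+\min\{F_2,G_2\}\le K_r .
\end{equation}
Only a lower bound on $q_n$ was needed. So for $b=0$ we may also take $(F_1,F_2)$ to be any non-negative pair such that $x(1-x)\ge\sum_kF_k(1-\cos2\pi kx)$ on $\{0,\frac1r,\ldots,1\}$.

\emph{Step 4: the choice $b=0$.}
For $r=3$ take $\mu=(\frac14,0)$. By \eqref{u1}, $q+G_1=\frac4{27}u_1+\frac14(1-u_1)>K_3$. Hence $q+\frac4{27}\le K_3$, and $\alpha=\frac92q<0.14$.

For $r=4,5$ we have $u_2\le11.31q$, and therefore $q+G_2\ge\min\{\mu_2,0.088\}$. In each of the following three applications of \eqref{cert}, we have $G_1\ge0.55\mu_1\ge F_1$ and $q+G_2>K_r-F_1$. The conclusion is then $q\le K_r-F_1-F_2$.
\begin{itemize}
\item For $r=4$ take $\mu=(0.228,0.08)$. Here $K_4-F_1=0.0745$, and we get $q\le0.04325$.
\item For $r=5$ first take $(F_1,F_2)=(0.125,0.02)$ and $\mu=(0.23,0.1)$. Here $K_5-F_1=0.087$, and we get $q\le0.067$.
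\item For $r=5$ next take $(F_1,F_2)=(c_1,c_2)$ and $\mu=(0.211,0.14)$. Now $q+G_2\ge0.14-0.584q>0.1>K_5-c_1$, and we get $q\le0.052$.
\end{itemize}

\emph{Step 5: the choice $b>0$.}
Let $\Delta(a',h')$ be the triangle with vertices $(0,0)$, $(a',0)$ and $(0,h')$. By Step 4, the point $(a,h)$ lies in $\Delta(0.24,0.18)$ if $r=4$, and in $\Delta(0.325,0.217)$ if $r=5$. On these triangles $u_2<1$, so for fixed $b$ and $\mu$ the left-hand side of \eqref{cert} is a concave function $\Gamma(a,h)$. If $\Gamma>K_r$ at the four points $(a',0)$, $(0,h')$, $(a'',0)$ and $(0,h'')$, then $\Gamma>K_r$ on their convex hull. In that case a point of $\Delta(a',h')$ that satisfies \eqref{cert} must lie in the smaller triangle $\Delta(a'',h'')$.

We apply this once for $r=4$ and twice for $r=5$. In each column below, $b\alpha\le0.05$ on $\Delta(a',h')$, and the values of $\Gamma$ are rounded down.
\[
\begin{array}{c|c|cc}
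 & r=4 & r=5 & r=5\\ \hline
b&0.12&0.1&0.2\\
\mu&(0.22,\,0.09)&(0.21,\,0.14)&(0.18,\,0.18)\\
(a',h')&(0.24,\,0.18)&(0.325,\,0.217)&(0.22,\,0.16)\\
(a'',h'')&(0.14,\,0.14)&(0.22,\,0.16)&(0.14,\,0.14)\\ \hline
\Gamma(a',0)&0.2058&0.2133&0.2162\\
\Gamma(0,h')&0.2132&0.2238&0.2175\\
\Gamma(a'',0)&0.2011&0.2135&0.2121\\
\Gamma(0,h'')&0.2056&0.2129&0.2147\\ \hline
K_r&0.1995&0.212&0.212
\end{array}
\]
Thus $\alpha\le0.14\le0.7/r$ for all three alphabets. Finally, $|\tau_j-2\delta_j|\le0.6\alpha_j$, so \eqref{apriori} gives
\[
\sum_{j<n}\tau_j^2\le\big(2\sqrt{0.052}+0.6\cdot0.14\big)^2<0.3 .
\]
Together with the bound on $f$ in \eqref{apriori}, this establishes \eqref{hyp} and finishes the proof.
\end{proof}

We close by indicating why the argument stops at $r=5$. Let $r=6$ and take all summands symmetric about $3$. Let the residues modulo $6$ of two of them be uniform on $\{0,3\}$ and on $\{0,1,5\}$, and let the others be uniform on $\{0,6\}$. Then $\chi=0$ and $\sum_iq_i=\frac18+\frac5{54}<\frac5{24}+0.012$. Moreover, $S$ is uncorrelated with $e^{2\pi\mathrm{i}\theta}$. So the functions $g$ used above do not exclude this configuration, although it is far from \eqref{opt}. Theorem \ref{thm:local} remains valid for $r\ge6$, and what is missing there is a proof that every maximizer satisfies \eqref{hyp} after reordering.

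\end{document}
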